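\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite,algorithm,algpseudocode}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\ch}{\hat{\mathbf{c}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\noindent\textit{Proof}: }{\hfill$\square$\par\medskip}

\begin{document}
\title{Compound Gaussian Inference with Scales on a Manifold:\\
Near-Oracle Recovery from Few Extra Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
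A Compound Gaussian (CG) signal is a Gaussian vector multiplied entrywise by
unknown scales. We ask how many measurements it costs not to know the scales
when they lie on a known low-dimensional manifold. The sensing matrix is
arbitrary, the noise is Gaussian or absent, one signal is observed, and $k$
Gaussian rows are appended to the matrix. Given the scales, the signal
covariance has its spectrum in $[1,\kappa]$. On a $d$-dimensional Lipschitz
manifold, $k=\tilde O(d/\epsilon)$ rows bring the error within a factor
$1+\sqrt\epsilon$ of that of an oracle who knows the scales and uses the
original matrix, outside an event of probability $\epsilon$ and up to a term
for noise in the new rows. Here $\tilde O$ hides logarithms of $\kappa$, of the
number of rows and of the Lipschitz constant. Our main result is algorithmic.
If the covariances lie in an affine space of dimension $d$, the same accuracy
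is attained in polynomial time with $k=\tilde O(d^2/\epsilon)$, although the
likelihood is not convex and can have very poor stationary points. For
nonnegative combinations of $d$ known covariance profiles, a generalized
iteratively reweighted least squares (G-IRLS) algorithm attains it from a fixed
initial point. In the distance to the oracle estimate, order $d/\epsilon$ rows
can be necessary. If one-way functions exist, no polynomial-time decoder has a
comparable guarantee on all Lipschitz manifolds.
\end{abstract}

\section{Introduction}
Tomography, radar imaging and many other sensing tasks require the estimation
of a vector $\vec c\in\R^n$ from data
\begin{equation}\label{eq:problem}
\vec y_0=A\vec c+\boldsymbol\nu,
\end{equation}
where $A\in\R^{m\times n}$ is dictated by the instrument and $\boldsymbol\nu$ is
noise. When $m<n$, the missing information has to come from a model for
$\vec c$. Compressive sensing (CS) uses sparsity \cite{FR}. The Compound
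Gaussian (CG) model writes $\vec c=\vec z\odot\vec u$, with $\vec u$ Gaussian
and $\vec z$ a hidden vector of scales. It describes wavelet coefficients of
images well \cite{WSW}, and algorithms built on it have outperformed
sparsity-based ones in experiments \cite{LRC,source}.

Raj, O'Dowd, Huber and Mhaskar \cite{source} began a recovery theory for CG
priors with independent coordinates, and introduced a generalized iteratively
reweighted least squares (G-IRLS) algorithm. Their convergence theorem assumes
that a smoothed objective is strictly convex. The third of their open questions
asks for a theory in which the CG parameters are confined to a manifold of low
dimension. That is the question studied here.

There is a natural benchmark. An oracle who knows $\vec z$ faces a Gaussian
problem and solves it optimally with one weighted least squares step. We show
that this oracle can nearly be matched, for every $A$, at an \emph{additive}
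cost of $k$ Gaussian measurements. Let $\epsilon$ be the target accuracy
(Definition~\ref{def:gap}), let the spectrum of the conditional covariance of
$\vec c$ lie in $[1,\kappa]$, and let $\Lambda=\log(3\kappa(m+k))$.
\begin{enumerate}
\item If the covariances form an $L$-Lipschitz image of $[-1,1]^d$, then
$k=O(d(\Lambda+\log(1+L))/\epsilon)$ suffices for the maximum likelihood
decoder (Corollary~\ref{cor:gap}).
\item If they lie in a known affine space of dimension $d$, then
$k=O(d^2\Lambda^2/\epsilon)$ suffices for a randomized polynomial-time decoder
(Theorem~\ref{thm:affine}). This covers polynomial scale manifolds of bounded
degree, and $\vec u$ may be correlated.
\item If they are built from $d$ positive semidefinite profiles with weights in
$[0,1]$, the bound in 2) is attained by a G-IRLS algorithm in $(m+k)^2$
iterations. It is also attained by every stationary point of the non-convex
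objective of that algorithm (Theorem~\ref{thm:irls}).
\item Order $d/\epsilon$ rows can be necessary. If one-way functions exist,
there are Lipschitz manifolds of dimension $m^{\gamma}$, for any fixed
$\gamma\in(0,1)$, on which polynomial-time decoders fail even with $k=m$
(Theorem~\ref{thm:lower}).
\end{enumerate}
When $A$ is itself Gaussian, the extra rows are simply more rows of the same
kind. The main contributions are 2) and 3). We do not close the gap between $d$
and $d^2$ for polynomial-time decoders.

Manifold and generative models in CS place the \emph{signal} near a
low-dimensional set \cite{BW,BJPD,SPY}. Here the signals fill $\R^n$ and only
their covariance is constrained. The guarantees for model-based CS \cite{BCDH}
and for posterior sampling \cite{JKDP} lose constant factors in both the number
of measurements and the error. Oracle-level thresholds are known for random
matrices in two special cases: finite Gaussian mixtures in the low-noise limit
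\cite{RCCR}, and disjoint blocks in a large-block limit \cite{DJM}. A statement
similar to 1) can be obtained by cross-validating over a net of the manifold,
as in \cite{Ward}, but this takes time exponential in $d$.

The computational problem is that of maximizing a Gaussian likelihood over a
linear family of covariances. It is known as Type II estimation in CS
\cite{GR} and as variance component estimation in statistics, and it can have
several local optima \cite{GDP}. The closest result that we know is due to
Zwiernik, Uhler and Richards \cite{ZUR}. They show that the problem behaves
like a convex one when the number of independent observations is a sufficiently
large multiple of their dimension. In an inverse problem there is one
observation. We prove that the likelihood can still be maximized in polynomial
time up to an additive $O(d^2\Lambda^2)$, with high probability and with no
incoherence or identifiability assumption.

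Vectors are written in bold, except for parameter vectors. The symbol
$\norm{\cdot}$ is the Euclidean or operator norm, $\preceq$ is the positive
semidefinite order, and logarithms are natural. Running times count arithmetic
operations. Numerical constants have not been optimized.

Section~\ref{sec:bg} describes the model. Section~\ref{sec:rec} reduces
recovery to approximate maximization of the likelihood. Section~\ref{sec:mono}
proves the structural property behind both algorithms, which are analyzed in
Sections~\ref{sec:irls} and~\ref{sec:affine}. Section~\ref{sec:lower} contains
the lower bounds and Section~\ref{sec:disc} lists open questions.

\section{Background}\label{sec:bg}

\subsection{CG-based Inference with Constrained Scales}
Let $\vec c=\vec z\odot\vec u$, where $\vec u\sim\mathcal N(0,\Sigma_U)$ is
independent of $\vec z$. Given $\vec z$,
\[
\vec c\sim\mathcal N(0,C_*),\qquad C_*=\diag(\vec z)\,\Sigma_U\diag(\vec z).
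\]
Our upper bounds hold for each fixed $C_*$, so the mixing distribution is
arbitrary and need not be known. The decoder knows a compact family
$\mathcal M\ni C_*$ whose members satisfy
\begin{equation}\label{eq:range}
I\preceq C\preceq\kappa I .
\end{equation}
The constant $1$ in the lower bound is a normalization.

In \eqref{eq:problem} we take $\boldsymbol\nu\sim\mathcal N(0,\Gamma)$ with
$AA^T+\Gamma$ invertible. This allows $\Gamma=0$. The extra measurements are
\[
y_i=\vec g_i^T\vec c+\sigma\xi_i,\qquad
\vec g_i\sim\mathcal N(0,I_n),\quad \xi_i\sim\mathcal N(0,1),\quad i=1,\dots,k .
\]
The variables $\vec c,\boldsymbol\nu,\vec g_i,\xi_i$ are independent, and
$A,\Gamma,\sigma,\vec g_i$ are known. We set
\[
M=m+k,\qquad \Lambda=\log(3\kappa M),
\]
and assume throughout that $\sigma>0$ or $M\le n$. Let $\vec y\in\R^M$ collect
all the data, and let $\bar A$ and $\bar\Gamma$ be the corresponding sensing
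matrix and noise covariance. Then $\Sigma_C=\bar AC\bar A^T+\bar\Gamma$ is
invertible almost surely. Up to a constant, twice the negative log-likelihood
of $C$ is
\begin{equation}\label{eq:F}
F(C)=\vec y^T\Sigma_C^{-1}\vec y+\log\det\Sigma_C .
\end{equation}
With $\al=\Sigma_C^{-1}\vec y$, its derivative in a symmetric direction $E$ is
\begin{equation}\label{eq:DF}
F'(C)[E]=\tr(\Sigma_C^{-1}\bar AE\bar A^T)-\al^T\bar AE\bar A^T\al .
\end{equation}

Write $\Sigma_*=\Sigma_{C_*}$. Given $\bar A$, the vector
$\vec w=\Sigma_*^{-1/2}\vec y$ is standard Gaussian. By the Chernoff bound, the
event
\[
\mathcal W=\{\norm{\vec w}^2\le5M\}
\]
has probability at least $1-e^{-M}\ge1-1/M$. For $C,C'$ satisfying
\eqref{eq:range} we have
\begin{equation}\label{eq:compare}
\Sigma_C\preceq\kappa\Sigma_{C'},\qquad
\Sigma_C\preceq(1+\norm{C-C'})\,\Sigma_{C'} .
\end{equation}
Since $\bar A\bar A^T\preceq\Sigma_C$, it follows that on $\mathcal W$
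\begin{equation}\label{eq:apriori}
\norm{\bar A^T\al}^2\le\vec y^T\Sigma_C^{-1}\vec y\le5\kappa M,\qquad
\tr(\bar A^T\Sigma_C^{-1}\bar A)\le M .
\end{equation}

\subsection{The Oracle}
Let $\ch_t(C)$ and $S_t(C)$ be the posterior mean and covariance of $\vec c$
under the prior $\mathcal N(0,C)$, given $\vec y_0$ and the first $t$ extra
measurements. Each $\ch_t(C)$ is a weighted least squares solution. For
instance, $\ch_0(C)=CA^T(ACA^T+\Gamma)^{-1}\vec y_0$. The \emph{oracle risk}
\[
\rho=\tr S_0(C_*)
\]
is the least mean squared error attainable in \eqref{eq:problem} when $\vec z$
is known. More data can only help, so $\tr S_t(C_*)\le\rho$ for all $t$.

\begin{definition}\label{def:gap}
Let $k\ge1$, and let $\tau$ be uniform on $\{0,\dots,k-1\}$, independent of
everything else and available to the decoder. The \emph{oracle gap} of a
decoder $\ch$ is
\[
\gap(\ch)=\E\min\Big\{1,\frac{\norm{\ch-\ch_\tau(C_*)}^2}{\rho+\sigma^2}\Big\}.
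\]
\end{definition}

Suppose that $\gap(\ch)\le\epsilon$, and let $\mathcal E$ be the event that the
ratio above is less than $1$. By the Markov and triangle inequalities,
\begin{equation}\label{eq:rms}
\Pr(\mathcal E)\ge1-\epsilon,\qquad
\big(\E[\norm{\ch-\vec c}^2\,1_{\mathcal E}]\big)^{1/2}
\le(1+\sqrt\epsilon)\sqrt\rho+\sqrt\epsilon\,\sigma .
\end{equation}
Each of our decoders computes an estimate $\hat C$ from all of the data,
without using $\tau$, and returns $\ch_\tau(\hat C)$.

\section{From likelihood to recovery}\label{sec:rec}
In this section we show that any covariance whose likelihood is nearly that of
$C_*$ gives nearly the oracle's reconstruction. The method is the standard
passage from likelihood to Hellinger distance \cite{Zhang}, in its sequential
form \cite{AKKS}. We begin with a scalar estimate.

\begin{lemma}\label{lem:aff}
If $p$ and $p'$ are the densities of $\mathcal N(\mu,v)$ and
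$\mathcal N(\mu',v')$, then
\[
\int\sqrt{pp'}\le1-\frac1{21}\min\Big\{1,\frac{(\mu-\mu')^2}{v}\Big\}.
\]
\end{lemma}
\begin{pf}
The integral equals
\[
\Big(\frac{2\sqrt{vv'}}{v+v'}\Big)^{1/2}\exp\Big(-\frac{(\mu-\mu')^2}{4(v+v')}\Big).
\]
If $v'\ge4v$, this is at most $\sqrt{4/5}<20/21$. Otherwise it is at most
$e^{-x/20}$ with $x=(\mu-\mu')^2/v$. The claim follows from convexity and
$e^{-1/20}<20/21$.
\end{pf}

\begin{definition}
The \emph{entropy} $H$ of $\mathcal M$ is the logarithm of the least size of a
subset of $\mathcal M$ that is a $1/(\kappa M)$-net of $\mathcal M$ in operator
norm.
\end{definition}

If $\mathcal M$ is the image of $[-1,1]^d$ under a map that is $L$-Lipschitz
from $\ell_\infty$ to the operator norm, then $H\le d\log(1+L\kappa M)$. If
$\mathcal M$ lies in an affine space of dimension at most $d$, the usual volume
argument gives an $\eta$-net of size at most $(1+2\kappa/\eta)^d$. In that case
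$H\le2d\Lambda$.

\begin{theorem}\label{thm:rec}
Let $\ell_t(C)=\min\{1,\norm{\ch_t(C)-\ch_t(C_*)}^2/(\rho+\sigma^2)\}$. With
probability at least $1-2/M$, every $C\in\mathcal M$ satisfies
\begin{equation}\label{eq:rec}
\sum_{t=0}^{k-1}\ell_t(C)\le840\big(F(C)-F(C_*)+4H+4\log M+7\big).
\end{equation}
\end{theorem}
\begin{pf}
First fix $C$. Let $\mathcal F_t$ be generated by $\vec y_0$ and
$(\vec g_i,y_i)_{i\le t}$. Under the prior $\mathcal N(0,C)$, the law of
$y_{t+1}$ given $\mathcal F_t$ and $\vec g=\vec g_{t+1}$ is
\[
\mathcal N\big(\vec g^T\ch_t(C),\ \vec g^TS_t(C)\vec g+\sigma^2\big).
\]
Let $L_{t+1}$ be the ratio of this density to the one for $C_*$, evaluated at
$y_{t+1}$. Let $L_0$ be the corresponding ratio for $\vec y_0$. By the chain
rule, $\prod_{t=0}^kL_t=\exp(-(F(C)-F(C_*))/2)$.

Put $\vec e=\ch_t(C)-\ch_t(C_*)$. Given $\mathcal F_t$, we have
$(\vec g^T\vec e)^2\ge\norm{\vec e}^2/4$ with probability more than $0.6$. By
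Markov's inequality, $\vec g^TS_t(C_*)\vec g\le10\rho$ with probability at
least $0.9$. Both hold with probability at least $1/2$, so
Lemma~\ref{lem:aff} gives
\[
\E\big[\sqrt{L_{t+1}}\mid\mathcal F_t\big]
\le1-\frac{\ell_t(C)}{2\cdot40\cdot21}\le e^{-\ell_t(C)/1680}.
\]
Also $\E\sqrt{L_0}\le1$, and $\ell_t(C)$ is $\mathcal F_t$-measurable.
Conditioning successively, we obtain
\[
\E\exp\Big(\frac1{1680}\sum_{t<k}\ell_t(C)-\frac{F(C)-F(C_*)}4\Big)\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-1/M$
every point $C'$ of a minimal net satisfies
\begin{equation}\label{eq:net}
\sum_{t<k}\ell_t(C')\le420\big(F(C')-F(C_*)\big)+1680(H+\log M).
\end{equation}

Assume that \eqref{eq:net} and $\mathcal W$ hold. Let $C\in\mathcal M$ and
choose a net point with $\norm{C-C'}\le\eta=1/(\kappa M)$. By
\eqref{eq:compare} and \eqref{eq:apriori},
\[
F(C')\le F(C)+\eta(5\kappa M+M)\le F(C)+6 .
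\]
To compare the estimates, let $A_t$, $\Gamma_t$ and $\vec y_{\le t}$ denote the
matrix, noise covariance and data used at time $t$. Put
$\al_t=(A_tCA_t^T+\Gamma_t)^{-1}\vec y_{\le t}$. Substituting
$\vec y_{\le t}=(A_tC'A_t^T+\Gamma_t)\al_t+A_t(C-C')A_t^T\al_t$ into
$\ch_t(C')$ gives
\[
\ch_t(C)-\ch_t(C')=S_t(C')\,C'^{-1}(C-C')A_t^T\al_t .
\]
The matrix $S_t(C')$ is the least value, in the order $\preceq$, of
$(I-NA_t)C'(I-NA_t)^T+N\Gamma_tN^T$ over all matrices $N$. Hence
$S_t(C')\preceq C'$ and $S_t(C')\preceq\kappa S_t(C_*)$. Together with
$C'\succeq I$, these imply
\[
\norm{S_t(C')C'^{-1}}^2\le\norm{S_t(C')}\le\kappa\rho .
\]
The Gaussian quadratic form of a subvector is at most that of the whole vector.
Therefore $\norm{A_t^T\al_t}^2\le\vec y^T\Sigma_C^{-1}\vec y\le5\kappa M$, and
\[
\norm{\ch_t(C)-\ch_t(C')}^2\le\kappa\rho\cdot\eta^2\cdot5\kappa M=5\rho/M .
\]
Thus $\ell_t(C)\le2\ell_t(C')+10/M$. Summing over $t$ and using \eqref{eq:net}
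proves \eqref{eq:rec}.
\end{pf}

Since $\ell_t\le1$ and $k\le M$, taking expectations gives the following.

\begin{corollary}\label{cor:gap}
Let $\Delta\ge0$. Suppose that with probability at least $1-3/M$ we have
$\hat C\in\mathcal M$ and $F(\hat C)\le F(C_*)+\Delta$. Then
\[
\gap(\ch_\tau(\hat C))\le\frac{840(\Delta+4H+4\log M+8)}{k}.
\]
In particular, if $\mathcal M$ is an $L$-Lipschitz image of $[-1,1]^d$ and
$\hat C$ minimizes $F$ over $\mathcal M$, the gap is
$O(d(\Lambda+\log(1+L))/k)$.
\end{corollary}

\section{A restricted monotonicity property}\label{sec:mono}
It remains to make $F$ small efficiently. If $F$ were convex, we would have
$F'(C)[C-C_*]\ge F(C)-F(C_*)$. We prove a version of this inequality whose
error is proportional to the factor by which $C$ underestimates $C_*$. The
expected value of $F'(C)[C-C_*]$ is nonnegative, and the resulting absence of
spurious stationary points with unlimited data has been noted before; see
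\cite{BuW} for Toeplitz models. The point here is to treat one observation.

In this section $\bar A$ is fixed, and $k=0$ is allowed. Let $\mathcal L$ be an
affine space of symmetric matrices of dimension at most $d$, where $d\ge1$, and
let
\[
\mathcal K=\{C\in\mathcal L: I\preceq C\preceq\kappa I\},\qquad
\omega=\frac1{2\Lambda}\le\frac12 .
\]

\begin{lemma}\label{lem:scalar}
Let $\beta\ge1$, $s=1/(17\beta)$ and $1/\kappa\le b\le\beta$. Put
$a=(b-1)(b-\omega)$. Then $1+2sa>0$ and
\[
\tfrac12\log(1+2sa)\ge s\,(b-1-\omega\log b).
\]
\end{lemma}
\begin{pf}
We have $a\ge-1/4$, so $1+2sa\ge33/34$. Since $\log(1+x)\ge x/(1+x)$, it
suffices to show
\begin{equation}\label{eq:scalar}
\frac a{1+2sa}\ge b-1-\omega\log b .
\end{equation}
If $b\ge2$, then $(b-\omega)(1-2s(b-1))\ge\frac32\cdot\frac{15}{17}>1$. This
rearranges to $a/(1+2sa)\ge b-1$, which implies \eqref{eq:scalar}.

Let $b\le2$. We claim that $b-1-\log b\le\Lambda(b-1)^2$. For $b\ge1$ the left
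side is at most $(b-1)^2/2$. For $b=1-x<1$ it equals
$\sum_{j\ge2}x^j/j\le x^2(\frac12+\log\frac1b)$, and $\log\frac1b\le\log\kappa$.
Consequently,
\[
a-(b-1-\omega\log b)=(b-1)^2-\omega(b-1-\log b)\ge\tfrac12(b-1)^2 .
\]
On the other hand $a^2\le4(b-1)^2$, so
\[
a-\frac a{1+2sa}=\frac{2sa^2}{1+2sa}\le\frac{16}{33}(b-1)^2 .
\]
Subtracting these two inequalities proves \eqref{eq:scalar}.
\end{pf}

\begin{theorem}\label{thm:mono}
Let $C_*\in\mathcal K$. With probability at least $1-2/M$, the event
$\mathcal W$ holds and the following is true. For every $C\in\mathcal K$ and
every $\beta\ge1$ such that $C_*\preceq\beta C$,
\begin{equation}\label{eq:mono}
F'(C)[C-C_*]\ \ge\ \frac{F(C)-F(C_*)}{2\Lambda}-125\,\beta d\Lambda .
\end{equation}
\end{theorem}
\begin{pf}
Let $B=\Sigma_*^{1/2}\Sigma_C^{-1}\Sigma_*^{1/2}$ and
$\beta_C=\max\{1,\norm B\}$. By \eqref{eq:compare}, the eigenvalues $b_i$ of
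$B$ lie in $[1/\kappa,\kappa]$. If $C_*\preceq\beta C$ and $\beta\ge1$, then
$\Sigma_*\preceq\beta\Sigma_C$, so $\beta_C\le\beta$. From \eqref{eq:F} and
\eqref{eq:DF},
\begin{align*}
F'(C)[C-C_*]&=\vec w^T(B^2-B)\vec w-\tr(B-I),\\
F(C)-F(C_*)&=\vec w^T(B-I)\vec w-\log\det B .
\end{align*}
Define $X(C)=F'(C)[C-C_*]-\omega(F(C)-F(C_*))$. Then
\begin{equation}\label{eq:X}
X(C)=\vec w^T(B-I)(B-\omega I)\vec w-\tr(B-I)+\omega\log\det B .
\end{equation}
Fix $C$, and put $s=1/(17\beta_C)$ and $a_i=(b_i-1)(b_i-\omega)$. Diagonalizing
$B$ and applying Lemma~\ref{lem:scalar}, we get
\[
\E e^{-sX(C)}=\prod_{i=1}^M(1+2sa_i)^{-1/2}e^{s(b_i-1-\omega\log b_i)}\le1 .
\]
Hence $\Pr(X(C)\le-17\beta_Cu)\le e^{-u}$ for all $u>0$.

Let $\eta=1/(\kappa^2M)$. The set $\mathcal K$ has an $\eta$-net of size at
most $(3\kappa^3M)^d\le e^{3d\Lambda}/M$. With probability at least $1-1/M$,
every net point $C'$ therefore satisfies $X(C')\ge-51\beta_{C'}d\Lambda$.

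Assume this and $\mathcal W$. Let $C\in\mathcal K$, let $C'$ be a net point
within distance $\eta$, and let $B'$ correspond to $C'$. By
\eqref{eq:compare}, $B\preceq(1+\eta)B'$ and $B'\preceq(1+\eta)B$. It follows
that
\[
\beta_{C'}\le2\beta_C,\qquad \norm{B-B'}\le\eta\kappa,\qquad
\norm{B^2-B'^2}\le2\eta\kappa^2 .
\]
By \eqref{eq:X},
\[
|X(C)-X(C')|\le\big(2\eta\kappa^2+\tfrac32\eta\kappa\big)5M+\eta\kappa M+\tfrac12\eta M\le19 .
\]
Thus $X(C)\ge-102\beta d\Lambda-19\ge-125\beta d\Lambda$, which is
\eqref{eq:mono}.
\end{pf}

\begin{remark}\label{rem:trap}
The factor $\beta$ cannot be dropped. Take $\bar A=I_{N+2}$, no noise, and the
four-parameter convex family
\[
C=\big((1+2N\theta)I_2+X\big)\oplus(1+\theta)I_N,\qquad
0\preceq X\preceq N^2I_2,\quad 0\le\theta\le1 .
\]
Let the truth be $\theta=1$, $X=0$, and write $\vec y=(\vec v,\vec v')$ with
$\vec v\in\R^2$. Consider $\theta=0$ and
$X=(1-\norm{\vec v}^{-2})\vec v\vec v^T$. This point is feasible with
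probability tending to one. There, the gradient of $F$ in $X$ is the projection
onto $\vec v^\perp$, and $\partial_\theta F=3N-\norm{\vec v'}^2=(1+o(1))N$. So
it is a constrained stationary point. Yet $F-F(C_*)=(1-\log2+o(1))N$, while
$\Lambda=O(\log N)$. The model has fitted the one observation by assigning too
little variance to a direction that the observation avoids. Both algorithms
below are designed to control $\beta$.
\end{remark}

\section{G-IRLS on a family of scale profiles}\label{sec:irls}
We first consider the families
\begin{equation}\label{eq:box}
C(\theta)=D_0+\sum_{j=1}^d\theta_jD_j,\qquad\theta\in[0,1]^d,
\end{equation}
where the matrices $D_j\succeq0$ are known, $D_0\succeq I$, and
$\sum_{j=0}^dD_j\preceq\kappa I$. Let $C_*=C(\theta^*)$. For diagonal $D_j$,
this says that the squared scales are a nonnegative combination of $d$
profiles, such as subbands, regions or decay laws. The profiles may overlap in
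any way.

Put $\Sigma_j=\bar AD_j\bar A^T$ for $j\ge1$. We use the loss
\[
F_\lambda(\theta)=F(C(\theta))-\lambda\sum_{j=1}^d\log\theta_j,\qquad
\lambda=250\,d\Lambda .
\]
A point $\theta\in(0,1]^d$ is \emph{stationary} if
$\nabla F_\lambda(\theta)^T(\theta'-\theta)\ge0$ for all $\theta'\in[0,1]^d$.

\begin{algorithm}[h]
\caption{G-IRLS with constrained scales}\label{alg}
\textbf{Input:} $\bar A$, $\bar\Gamma$, $\vec y$, $D_0,\dots,D_d$, $\kappa$.\\
\textbf{Initialization:} $\theta=(1,\dots,1)$.
\begin{algorithmic}
\For{$i=1,\dots,M^2$}
\State $\Sigma\gets\Sigma_{C(\theta)}$,\quad $\al\gets\Sigma^{-1}\vec y$
\For{$j=1,\dots,d$}
\State $P_j\gets\theta_j\,\al^T\Sigma_j\al$,\quad
       $Q_j\gets\theta_j\tr(\Sigma^{-1}\Sigma_j)$
\State $\theta_j\gets\min\big\{1,\ \theta_j\big(\lambda+\sqrt{\lambda^2+4P_jQ_j}\big)/(2Q_j)\big\}$
\Comment{equal to $1$ if $Q_j=0$}
\EndFor
\EndFor
\end{algorithmic}
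\textbf{Return:} $\ch_\tau(C(\hat\theta))$, where $\hat\theta$ has the least
value of $F(C(\theta))$ among the initial point and the $M^2$ iterates.
\end{algorithm}

The current signal estimate in Algorithm~\ref{alg} is $C(\theta)\bar A^T\al$.
Without noise, this is the least squares step of \cite{source} with weight
matrix $C(\theta)^{-1}$. The weight update is different from theirs. For
$\lambda=0$ it is the majorization-minimization rule of \cite{ZHZL}; see also
\cite{WN}. A logarithmic penalty with a small constant weight was proposed in
\cite{Chung} to avoid zero variance estimates. Here the weight is chosen to
absorb the last term of \eqref{eq:mono}.

\begin{lemma}\label{lem:mm}
Let $\theta,\theta'\in(0,1]^d$ and $x_j=\theta'_j/\theta_j$, and let $P_j,Q_j$
be computed at $\theta$. Then
\begin{equation}\label{eq:mm}
F_\lambda(\theta')-F_\lambda(\theta)\le
\sum_{j=1}^d\Big[P_j\Big(\frac1{x_j}-1\Big)+Q_j(x_j-1)-\lambda\log x_j\Big].
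\end{equation}
One iteration of Algorithm~\ref{alg} minimizes the right side over
$\theta'\in(0,1]^d$.
\end{lemma}
\begin{pf}
Put $\Sigma_0=\Sigma_{D_0}$ and $\theta_0=\theta_0'=1$, so that
$\vec y=\sum_{j\ge0}\theta_j\Sigma_j\al$. Maximizing term by term gives
\[
\vec y^T\Sigma_{C(\theta')}^{-1}\vec y
=\max_{\vec v}\sum_{j\ge0}\big(2\theta_j\vec v^T\Sigma_j\al-\theta_j'\vec v^T\Sigma_j\vec v\big)
\le\sum_{j\ge0}\frac{\theta_j^2}{\theta'_j}\,\al^T\Sigma_j\al ,
\]
with equality when $\theta'=\theta$. This accounts for the terms with $P_j$.
Concavity of $\log\det$ accounts for the terms with $Q_j$. Each summand in
\eqref{eq:mm} is convex in $x_j$, and its derivative has the sign of
$Q_jx_j^2-\lambda x_j-P_j$. This yields the update.
\end{pf}

\begin{theorem}\label{thm:irls}
Consider the family \eqref{eq:box}, with any $\theta^*\in[0,1]^d$ and any $A$.
With probability at least $1-2/M$, the inequality
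\begin{equation}\label{eq:good}
F(C(\theta))\le F(C_*)+1000\,d^2\Lambda^2
\end{equation}
holds for
\begin{enumerate}
\item every stationary point $\theta$ of $F_\lambda$, and
\item the point $\theta=\hat\theta$ selected by Algorithm~\ref{alg}.
\end{enumerate}
Consequently, for $k\ge1$, both choices satisfy
$\gap(\ch_\tau(C(\theta)))\le10^6d^2\Lambda^2/k$.
\end{theorem}
\begin{pf}
Condition on $\bar A$ and work on the event of Theorem~\ref{thm:mono}. For
$\theta\in(0,1]^d$ put $r_j=\theta_j^*/\theta_j$ and
$\beta=\max\{1,r_1,\dots,r_d\}$. Then $C_*\preceq\beta C(\theta)$ and
$\sum_j(r_j-1)\ge\beta-2d$. Define
\[
J(\theta)=\nabla F_\lambda(\theta)^T(\theta-\theta^*)
=\sum_j(P_j-Q_j+\lambda)(r_j-1).
\]
With $C=C(\theta)$, we also have
$J(\theta)=F'(C)[C-C_*]+\lambda\sum_j(r_j-1)$. By \eqref{eq:mono} and the
choice of $\lambda$,
\[
J(\theta)\ge\frac{F(C)-F(C_*)}{2\Lambda}+\frac{\lambda\beta}2-2\lambda d .
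\]
Since $4\lambda d\Lambda=1000d^2\Lambda^2$, we conclude that
\begin{equation}\label{eq:push}
J(\theta)\ge\lambda\beta/2\quad\text{whenever \eqref{eq:good} fails.}
\end{equation}

Part 1) At a stationary point $J(\theta)\le0$. By \eqref{eq:push},
\eqref{eq:good} holds.

Part 2) By Lemma~\ref{lem:mm}, $F_\lambda$ does not increase along the
iterates. Let $W=5M\Lambda$. At the initial point we have
$\Sigma_*\preceq\Sigma\preceq\kappa\Sigma_0$, so
\[
F_\lambda(1,\dots,1)\le\norm{\vec w}^2+M\log\kappa+\log\det\Sigma_0\le W+\log\det\Sigma_0 .
\]
At every point, $F_\lambda(\theta)\ge\sum_jP_j+\log\det\Sigma_0$. Hence the
total decrease of $F_\lambda$ is at most $W$, and $\sum_jP_j\le W$ at every
iterate.

Let $\theta$ be an iterate at which \eqref{eq:good} fails. Put
\[
\gamma=\frac{\lambda}{4(2W+\lambda d)}\le\frac14,\qquad
\theta'=\theta+\frac\gamma\beta(\theta^*-\theta)\in(0,1]^d .
\]
Then $x_j-1=(\gamma/\beta)(r_j-1)$ has absolute value at most $\gamma$. In this
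range,
\[
1/x_j-1\le-(x_j-1)+2\gamma^2,\qquad-\log x_j\le-(x_j-1)+\gamma^2 .
\]
By \eqref{eq:push}, the right side of \eqref{eq:mm} at $\theta'$ is at most
\[
-\frac\gamma\beta J(\theta)+\gamma^2(2W+\lambda d)
\le-\frac{\lambda^2}{16(2W+\lambda d)} .
\]
The algorithm minimizes that right side, so it decreases $F_\lambda$ by at
least this amount. The number of iterates at which \eqref{eq:good} fails is
therefore at most
\[
\frac{32W^2}{\lambda^2}+\frac{16Wd}{\lambda}\le0.013\frac{M^2}{d^2}+0.32M<M^2 .
\]
So some iterate satisfies \eqref{eq:good}, and then so does $\hat\theta$.

The bound on the gap follows from Corollary~\ref{cor:gap} with
$H\le2d\Lambda$.
\end{pf}

\begin{remark}
As an illustration, split the coordinates into $d$ known groups, each of
variance $1$ or $\kappa$, with $K$ coordinates of variance $\kappa$ in all. Let
$A$ be Gaussian with $m\ge K+2$, and let there be no noise. Least squares on
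those $K$ coordinates shows that $\E\rho\le(n-K)(1+K/(m-K-1))$, whatever the
value of $\kappa$. If $d^2\Lambda^2=o(K)$, then for any fixed $\delta>0$,
Algorithm~\ref{alg} has squared error $O_\delta(n)$ in probability from
$(1+\delta)K$ measurements in total. For comparison, basis pursuit needs about
$2K\log(n/K)$ Gaussian measurements to recover an exactly $K$-sparse vector
when $K\ll n$ \cite{DT}.
\end{remark}

\section{Affine and polynomial scale families}\label{sec:affine}
A curved manifold need not be contained in a family \eqref{eq:box} with few
profiles. We now assume only that it lies in a known affine space $\mathcal L$
of dimension $d$. The idea is to evaluate the gradient of $F$ only near
centroids of convex subsets of $\mathcal K$ containing $C_*$. At such points
$\beta=O(d)$ holds automatically. The algorithm is the center-of-gravity method
in the form given in \cite{BV}. Cutting planes have been applied to other
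non-convex functions in \cite{LV}.

Let $\mathcal S$ be a convex body of dimension $d$ with centroid $Z$. Let
$\norm\cdot_{\mathcal S}$ be the norm defined by the inverse covariance of the
uniform distribution on $\mathcal S$. Call $X$ a \emph{near-centroid} if
$\norm{X-Z}_{\mathcal S}\le1/10$. We use four known facts.
\begin{itemize}
\item[(a)] If $Y\in\mathcal S$, then $Z+(Z-Y)/d\in\mathcal S$. This is the
classical Minkowski--Radon inequality.
\item[(b)] $\mathcal S$ contains the unit $\norm\cdot_{\mathcal S}$-ball around
$Z$ \cite{KLS95}.
\item[(c)] A closed half-space containing a near-centroid contains at least a
fraction $1/e-1/10>1/4$ of the volume of $\mathcal S$ \cite{BV}.
\item[(d)] Suppose that $\mathcal S$ has a separation oracle, lies in a given
ball of radius $r'$, and contains some ball of radius $r$. Then a near-centroid
can be found with probability $1-\delta$ in time polynomial in $d$,
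$\log(r'/r)$ and $1/\delta$. One rounds $\mathcal S$ by the ellipsoid method
\cite{GLS} and averages nearly uniform samples \cite{KLS97,BV}.
\end{itemize}

\begin{theorem}\label{thm:affine}
There is a randomized algorithm, running in time polynomial in $n$, $M$, $d$
and $\log\kappa$, with the following property. For every $A$ and every
$C_*\in\mathcal L$ with $2I\preceq C_*\preceq(\kappa-1)I$, with probability at
least $1-3/M$ it returns $\hat C\in\mathcal K$ such that
\begin{equation}\label{eq:good2}
F(\hat C)\le F(C_*)+1000\,d^2\Lambda^2 .
\end{equation}
Consequently, for $k\ge1$, $\gap(\ch_\tau(\hat C))\le10^6d^2\Lambda^2/k$.
\end{theorem}

The margin in the hypothesis costs nothing. If only \eqref{eq:range} is known,
multiply the signal and the noise by $\sqrt2$ and replace $\kappa$ by
$2\kappa+1$. The gap is unchanged by this scaling.

\begin{pf}
Let $\eta=1/(\kappa M)$, $T=\lceil4d\log(\kappa^2M\sqrt n)\rceil+1$ and
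$\mathcal S_0=\mathcal K$. For $i=0,\dots,T-1$, use (d) with $r=\eta$ and
$\delta=1/(MT)$ to find a near-centroid $C_i$ of $\mathcal S_i$, and set
\[
\mathcal S_{i+1}=\{C\in\mathcal S_i:F'(C_i)[C-C_i]\le0\}.
\]
These sets have polynomial-time separation oracles, and their elements have
Frobenius norm at most $\kappa\sqrt n$. Stop early if the subroutine does not
return a point of $\mathcal S_i$ within its time bound. Return the point $C_i$
with the least value of $F$, or $I$ if no point was found.

Work on the event of Theorem~\ref{thm:mono}. Assume also that each call to (d)
succeeds whenever its hypotheses hold. Together these have probability at least
$1-3/M$. Let $\mathcal B\subseteq\mathcal K$ be the Frobenius ball in
$\mathcal L$ of radius $\eta$ around $C_*$. Suppose that no $C_i$ satisfies
\eqref{eq:good2}. We show by induction that $\mathcal B\subseteq\mathcal S_i$
for all $i\le T$.

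Let $\mathcal B\subseteq\mathcal S_i$, so that $C_i$ is a near-centroid, and
let $Z$ be the centroid. All elements of $\mathcal S_i$ are positive definite.
By (a), $Z+(Z-C_*)/d\succeq0$, that is, $C_*\preceq(d+1)Z$. By (b),
$Z+10(C_i-Z)\succeq0$, that is, $Z\preceq\frac{10}9C_i$. Hence
$C_*\preceq3dC_i$. Applying \eqref{eq:mono} with $\beta=3d$ gives
\[
F'(C_i)[C_i-C_*]\ge500d^2\Lambda-375d^2\Lambda\ge125 .
\]
For $C\in\mathcal B$, \eqref{eq:DF} and \eqref{eq:apriori} give
\[
|F'(C_i)[C-C_*]|\le\eta(M+5\kappa M)\le6 .
\]
Thus $F'(C_i)[C-C_i]<0$ on $\mathcal B$, which completes the induction.

Each cut is by a proper half-space whose boundary passes through $C_i$. By (c),
\[
\operatorname{vol}\mathcal B\le(3/4)^T\operatorname{vol}\mathcal K
\le(3/4)^T(\kappa\sqrt n/\eta)^d\operatorname{vol}\mathcal B .
\]
This contradicts the choice of $T$, so \eqref{eq:good2} holds. The last claim
is Corollary~\ref{cor:gap} with $\mathcal M=\mathcal K$.
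\end{pf}

\begin{corollary}
Let $\Sigma_U$ be known, and let $\vec z=\vec z(\zeta)$ be a known polynomial
map of fixed degree $q$ in an unknown $\zeta\in\R^p$. Suppose that $C_*$
satisfies \eqref{eq:range}. Then, for every $A$, a randomized polynomial-time
decoder has gap $O\big(\binom{p+2q}{2q}^2\Lambda^2/k\big)$.
\end{corollary}
\begin{pf}
The matrix $\diag(\vec z)\Sigma_U\diag(\vec z)$ is a polynomial in $\zeta$ of
degree at most $2q$. Apply Theorem~\ref{thm:affine} to the span of its at most
$\binom{p+2q}{2q}$ coefficient matrices.
\end{pf}

\begin{remark}
The bounds \eqref{eq:good} and \eqref{eq:good2} do not use the extra rows.
Neither does the bound
$\min_{\mathcal K}F\ge F(C_*)-8d\Lambda-4\log M-7$, which follows from
\eqref{eq:rec}, also when $k=0$. Taking $A=I$ and no noise, we obtain a
statement about linear covariance models. From one observation drawn from the
model, the likelihood over $\mathcal K$ can be maximized in polynomial time, to
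an additive $O(d^2\Lambda^2)$, with probability at least $1-5/M$.
\end{remark}

\section{Lower bounds}\label{sec:lower}
One construction shows that the extra rows are needed, and that efficient
decoding needs more than low intrinsic dimension. Let $n=2m$, let $\Gamma=0$,
and let $A$ add the coordinates in pairs. For $s\in\{0,1\}^m$, let $C_s$ be
diagonal, with variances $(\kappa,1)$ on the $j$th pair if $s_j=0$ and
$(1,\kappa)$ otherwise. These matrices lie in an affine space of dimension $m$
and have entropy at most $m\log2$. We take $\sigma^2=\kappa k$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa$ and $c_0>0$ for which the following hold
in this model.
\begin{enumerate}
\item If $k\ge m$, the gap of every decoder, averaged over $C_*=C_s$ with $s$
uniform, is at least $c_0m/k$. So the rates $H/k$ and $d/k$ cannot be improved
in general.
\item Assume that one-way functions exist. Fix $\gamma\in(0,1)$, and let
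$d=\lceil m^\gamma\rceil$ and $k=m$. There is a polynomial-time computable
$\kappa$-Lipschitz map from $[-1,1]^d$ onto a family $\mathcal M$ of diagonal
matrices satisfying \eqref{eq:range}, with the following property. Maximum
likelihood has gap $O(m^{\gamma-1}\log m)$ on $\mathcal M$, but for all large
$m$ every randomized polynomial-time decoder has gap at least $c_0/2$ at some
$C_*\in\mathcal M$. Here time is counted in bit operations, and the data are
read to polynomially many bits.
\end{enumerate}
\end{theorem}
\begin{pf}
Part 1) We use Assouad's method. The $j$th pair of $\vec c$ is $(a_j,b_j)$ or
$(b_j,a_j)$ according to $s_j$, where $a_j\sim\mathcal N(0,\kappa)$ and
$b_j\sim\mathcal N(0,1)$. The oracle can assign the sum $a_j+b_j$ to the
coordinate of larger variance, so $\rho\le2m$. Hence
$V=\rho+\sigma^2$ lies in $[\kappa k,3\kappa k]$.

Fix $j$. Reveal all $a_i$ and $b_i$, the extra rows, and all bits except $s_j$.
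Let $\vec h\sim\mathcal N(0,2I_k)$ be the difference of the two columns of the
extra rows that belong to pair $j$. Flipping $s_j$ leaves $\vec y_0$ unchanged
and shifts the extra data by $\pm(a_j-b_j)\vec h$. Consider the event
\[
\kappa\le(a_j-b_j)^2\le4\kappa,\qquad\norm{\vec h}^2\le4k .
\]
It has probability at least $0.15\cdot\frac12$, for every $\kappa\ge1$. On this
event the shift has norm at most $4\sigma$. Every test for $s_j$ then errs with
probability at least $\Pr(\mathcal N(0,1)>2)>0.02$. The two candidates for the
pair are at squared distance at least $2\kappa$. By testing with the nearer
candidate, we see that any decoder has squared error at least $\kappa/2$ on
pair $j$ with probability at least $p_0=0.0015$.

Let $N\le m\le k$ be the number of pairs with such an error. Then
$\min\{1,\norm{\ch-\vec c}^2/V\}\ge N/(6k)$. It follows that
\[
\frac{p_0m}{6k}\le\E\min\Big\{1,\frac{\norm{\ch-\vec c}^2}V\Big\}
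\le2\,\E_s\gap(\ch)+\frac{2\rho}V
\le2\,\E_s\gap(\ch)+\frac{4m}{\kappa k}.
\]
Take $\kappa=48/p_0$ and $c_0=p_0/24$.

Part 2) If one-way functions exist, there is a polynomial-time map
$G:\{\pm1\}^d\to\{0,1\}^m$ whose output on a uniform seed cannot be
distinguished from a uniform string in randomized polynomial time \cite{HILL}.
Define
\[
C(\zeta)=I+\big(\min_i|\zeta_i|\big)\big(C_{G(\operatorname{sign}\zeta)}-I\big),
\qquad\zeta\in[-1,1]^d .
\]
This map is continuous and $\kappa$-Lipschitz on each orthant, and so is
$\kappa$-Lipschitz on the cube. Its image contains $C_s$ for every output $s$
of $G$. Corollary~\ref{cor:gap} gives the bound for maximum likelihood.

Given a polynomial-time decoder, consider the following test of a string $s$.
It simulates the model with $C_*=C_s$, runs the decoder, and computes
$\ch_\tau(C_s)$. It accepts with probability equal to the truncated loss in
Definition~\ref{def:gap}. This takes polynomial time, up to a negligible
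rounding error. By Part 1), a uniform string is accepted with probability at
least $c_0-o(1)$. The same must then hold for an output of $G$, so some seed
gives a gap of at least $c_0/2$.
\end{pf}

\section{Discussion}\label{sec:disc}
When the scales of a CG prior lie on a low-dimensional manifold, not knowing
them costs an additive number of Gaussian measurements. That number depends
only logarithmically on the dynamic range and on the number of rows of the
sensing matrix. For families with a low-dimensional affine span, the decoder
can be made efficient. The reason is the restricted monotonicity property
\eqref{eq:mono}, which takes the place of both the null space property and the
convexity assumption of \cite{source}. The results are theoretical, and the
constants in the proofs are too large to serve as tuning advice. Several
questions remain.
\begin{enumerate}
\item Can a polynomial-time decoder work with $\tilde O(d/\epsilon)$ extra
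rows? Our second factor of $d$ comes from $\beta=O(d)$ in \eqref{eq:mono}.
\item For which deterministic matrices, such as sparse-angle Radon transforms,
can the Gaussian rows be omitted?
\item What remains true when $C_*$ is only close to the family, or when
$\vec u$ is not Gaussian?
\item Which manifolds with a large affine span can be decoded efficiently?
Log-linear scale fields are a natural first case.
\end{enumerate}

\end{document}
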